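# The Smallest Asymptotic Variance for Linear Functionals in Unidentified Instrumental Variables Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Santos (2011) gave a $\sqrt n$ asymptotically normal estimator of a linear functional in a nonparametric instrumental variables model in which neither the structural function nor the nuisance parameter need be identified. Its variance, like that of later debiased estimators, is determined by one element of each identified set. Combining many elements leads to a variance $\sigma_*^2$ that can be smaller than that of the best single pair by an arbitrary factor. We consider a model with smooth solutions, a joint density bounded above and below relative to the product of its marginals, conditional moment bounds, and null spaces in which smooth functions are dense. No source condition or limit on ill-posedness is imposed. An estimator with limit $N(0,c\sigma_*^2)$ at every distribution in this model exists if and only if $c>1$. We construct one, with a consistent variance estimator, and show that no estimator is asymptotically linear throughout the model.

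**Keywords:** Instrumental variables, partial identification, efficiency bounds.

**JEL Codes:** C13, C14, C26.

## 1 Introduction

In the nonparametric instrumental variables model
$$Y=m_0(X)+\epsilon,\qquad E[\epsilon|Z]=0,\tag{1}$$
many functions $m_0$ may fit the same distribution $P$ of $W=(Y,X,Z)$. For a known $\nu$, the functional
$$\psi(P)\equiv\langle\nu,m_0\rangle\equiv\int\nu(x)m_0(x)\,dx\tag{2}$$
is nevertheless identified if some function $\theta_0$ satisfies
$$E[\theta_0(Z)m(X)]=\langle\nu,m\rangle\quad\text{for all bounded measurable }m.\tag{3}$$
When $X$ has a density $f_X$, this reads $f_X(x)E[\theta_0(Z)|x]=\nu(x)$. Severini and Tripathi (2012) show that it is necessary for $\sqrt n$ estimation.

Equation (3) may also have many solutions. The main result of Santos (2011, Theorem 4.2) selects one and obtains a $\sqrt n$ asymptotically normal estimator of $\psi$. To first order, that estimator averages the score
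$$S(m,\theta)\equiv\langle\nu,m\rangle+\theta(Z)\{Y-m(X)\}\tag{4}$$
at one solution $m$ of (1) and one solution $\theta$ of (3). This paper asks how far the resulting variance can be reduced.

Choosing the best pair $(m,\theta)$ is not enough. The score has mean $\psi$ at every pair of solutions, and so does every affine combination of such scores. If $E[v(X)|Z]=0$ and $E[u(Z)|X]=0$, then
$$S(m+v,\theta+u)-S(m+v,\theta)-S(m,\theta+u)+S(m,\theta)=-u(Z)v(X).$$
Combinations can therefore subtract any sum of such products from the score, whereas a single pair supplies only one. We write $\sigma_*^2(P)$ for the infimum of the variance over combinations of smooth solutions.

Our main model $\mathcal P$ is defined by Assumptions 3.1 and 3.2. It requires smooth solutions of (1) and (3), upper and lower bounds on the joint density of $(X,Z)$ relative to its marginals, conditional moment bounds, and that smooth functions be dense among the $u$ and $v$ above. In this model we prove the following.

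1. For every $c>1$, one estimator has limit $N(0,c\sigma_*^2(P))$ at every $P\in\mathcal P$, and $\sigma_*^2(P)$ is consistently estimable.
2. The variance $\sigma_*^2$ never exceeds that of a single pair. The ratio can be arbitrarily small, even under the assumptions of Santos (2011).
3. No estimator achieves $c<1$, and none achieves $c=1$. Nor is any estimator asymptotically linear at every $P\in\mathcal P$.

A version with fixed tuning gives asymptotically valid confidence intervals under Assumption 3.1 alone. As in Santos (2011), the distributional limits are pointwise in $P$.

The closest estimators are those of Santos (2011), Bennett et al. (2023a, 2023b) and Shen et al. (2026). They allow multiple solutions and rely on source conditions. When (1) and (3) are solvable, their influence functions come from a single pair. Severini and Tripathi (2012), Ai and Chen (2012) and Chen and Santos (2018) study efficiency along submodels on which a solution varies differentiably. Graham and Rotnitzky (2026) show that, without source conditions, nonuniqueness can make $\psi$ fail to be pathwise differentiable. This is why our lower bounds do not assume that the estimator is regular.

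Several ingredients are borrowed. Imposing moment conditions at several points of an identified set is due, in parametric models, to Arellano, Hansen and Sentana (2012); see also Sentana (2024). The kernel criterion is that of Zhang et al. (2023), and Babii and Florens (2025) study Tikhonov regularization without identification. Studentizing around a nuisance estimator that need not converge follows Luedtke and van der Laan (2016). Ritov and Bickel (1990) showed that information bounds can be unattainable. Our proof for $c=1$ superimposes perturbations in their spirit, using singular values of order $n^{-1/2}$ as in Graham and Rotnitzky (2026).

Section 2 gives examples. Section 3 estimates the nuisance parameters, Section 4 establishes normality, and Section 5 gives the lower bounds. Section 6 concludes. Proofs are in the appendix.

## 2 Examples

Let $T:L^2(P_X)\to L^2(P_Z)$ be the operator $Tm=E[m(X)|Z]$, with adjoint $T^*\theta=E[\theta(Z)|X]$. Solutions of (1) and (3) are determined up to the null spaces $\mathcal N(T)$ and $\mathcal N(T^*)$.

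**Example 2.1.** Suppose $X$ and $Z$ are continuously distributed, and independent given an unobserved type with finitely many values. Then $T$ has finite rank and both null spaces are infinite dimensional. ■

**Example 2.2.** Let $Z=(Z_1,Z_2)$ with $Z_2$ independent of $(X,Z_1)$. Suppose both conditional expectation operators between $X$ and $Z_1$ are injective. Then $m_0$ is identified, but $\mathcal N(T^*)=\{u:E[u(Z)|Z_1]=0\}$. ■

The last example will measure the gain from combining solutions.

**Example 2.3.** Let $(X,Z)$ have density $1+\frac12\sin(2\pi x)\sin(2\pi z)$ on $[0,1]^2$. Take $\nu(x)=\sin(2\pi x)$, so that $-\psi$ is a weighted average derivative. For an integer $L\ge1$ and an independent standard normal $\xi$, set
$$Y=G(X,Z)+\frac{\xi}{\sqrt L},\qquad G(x,z)=\sqrt{\frac2L}\sum_{j=3}^{L+2}\cos(2\pi j(x-z)).$$
Then $m_0=0$ solves (1) and $\theta_0(z)=4\sin(2\pi z)$ solves (3). The design meets the conditions of Proposition 4.2 in Santos (2011), with his Riesz representer equal to zero. ■

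## 3 Nuisance Parameters

Let $X\in[0,1]^{d_x}$ and $Z\in[0,1]^{d_z}$, and let $\nu$ be integrable and not almost everywhere zero. Fix reproducing kernel Hilbert spaces $\mathcal M$ and $\Theta$ on these cubes that have continuous kernels and are dense in the continuous functions. Sobolev spaces of orders above $d_x/2$ and $d_z/2$ are the leading choice. Write $k_x\in\mathcal M$ and $l_z\in\Theta$ for the representers of evaluation, and scale the norms so that $\|k_x\|,\|l_z\|\le1$.

Let $M_0\subseteq\mathcal M$ and $\Theta_0\subseteq\Theta$ be the sets of solutions to (1) and (3) in these spaces. Define
$$\sigma_*^2(P)\equiv\inf\Big\{\operatorname{Var}\Big(\sum_{j,k}w_{jk}S(m_j,\theta_k)\Big):m_j\in M_0,\ \theta_k\in\Theta_0,\ \sum_{j,k}w_{jk}=1\Big\},\tag{5}$$
where the sums are finite.

### 3.1 Criterion Functions

Set $Am=E[m(X)l_Z]$, $b=E[Yl_Z]$ and $\tilde\nu=\int\nu(x)k_x\,dx$. Since the two spaces are dense, $\tilde\nu\ne0$ and
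$$M_0=\{m:Am=b\},\qquad\Theta_0=\{\theta:A^*\theta=\tilde\nu\}.$$

The data are an i.i.d. sample $W_1,\dots,W_n$. Fix $\kappa\in(0,1)$, and let $\hat A$ and $\hat b$ be the sample analogues of $A$ and $b$ from the first $N=\lfloor\kappa n\rfloor$ observations.

To explore the identified sets we shrink towards many different centers. Fix dense sequences $\{m_j^\circ\}\subset\mathcal M$ and $\{\theta_j^\circ\}\subset\Theta$ with $\|m_j^\circ\|,\|\theta_j^\circ\|\le j$. For integers $1\le j\le J$, let
$$\begin{aligned}
\hat m_{jJ}&=\arg\min_{m\in\mathcal M}\ N\|\hat Am-\hat b\|^2+J\|m-m_j^\circ\|^2,\\
\hat\theta_{jJ}&=\arg\min_{\theta\in\Theta}\ N\|\hat A^*\theta-\tilde\nu\|^2+J\|\theta-\theta_j^\circ\|^2.
\end{aligned}\tag{6}$$
Consider the combinations
$$\sum_{j,k\le J}w_{jk}S(\hat m_{jJ},\hat\theta_{kJ}),\qquad\sum w_{jk}=1,\quad\sum|w_{jk}|\le J.\tag{7}$$
Let $\hat S_J$ be the one with the smallest sample variance over the first $N$ observations, and call that variance $\hat\sigma_J^2$. Ties are broken by the smallest Euclidean norm of $w$.

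Expectations and variances of estimated functions are always taken over a fresh observation.

### 3.2 Bias and Variance

Let $\omega(Z)\equiv E[\operatorname{Var}(Y|X,Z)|Z]$.

**Assumption 3.1.** (i) $E[Y^2]<\infty$; (ii) $M_0$ and $\Theta_0$ are nonempty; (iii) $\omega(Z)>0$ almost surely.

**Assumption 3.2.** (i) The law of $(X,Z)$ has a density $p$ with respect to $P_X\otimes P_Z$ that is bounded above and away from zero; (ii) $E[Y^4|Z]$ is bounded and $\omega(Z)$ is bounded away from zero; (iii) $\mathcal M\cap\mathcal N(T)$ is $L^2$ dense in $\mathcal N(T)$, and $\Theta\cap\mathcal N(T^*)$ is $L^2$ dense in $\mathcal N(T^*)$.

Let $\mathcal P_0$ be the set of laws satisfying Assumption 3.1, and $\mathcal P$ the set satisfying both assumptions. The bounds may depend on $P$ and need not be known. Nothing restricts the decay of the singular values of $T$ or the smoothness of any density.

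**Remark 3.1.** Assumption 3.2(iii) is vacuous for a trivial null space. It holds in Examples 2.1 and 2.3, because a dense subspace meets any closed subspace of finite codimension densely. For Sobolev spaces it holds in Example 2.2, as one sees by centering polynomials in $z_2$. Assumption 3.2(i) rules out components shared by $X$ and $Z$; Theorem 4.1 allows them. ■

**Remark 3.2.** Assumption 4.1(i) of Santos (2011) is a source condition. If his parameter space has dense span, it makes $E[\tilde v(Z)|x]f_X^2(x)$ a solution of (1), where $\tilde v$ is his Riesz representer. We require only some solution in $\mathcal M$. In the setting of his Proposition 4.2, both of his solutions are Lipschitz, so Assumption 3.1(ii) holds with first order Sobolev spaces. ■

**Proposition 3.1.** *If $P\in\mathcal P$, then $0<\sigma_*^2(P)\le E[\theta^2(Z)(Y-m(X))^2]$ for all square integrable solutions $m$ of (1) and $\theta$ of (3).*

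For fixed $J$ the estimators in (6) need not converge. Their fluctuations are asymptotically confined to the null spaces, however, and so create no bias.

**Lemma 3.1.** *If $P\in\mathcal P_0$ and $J$ is fixed, then $\sqrt n\{E[\hat S_J]-\psi\}=o_p(1)$.*

**Lemma 3.2.** *If $P\in\mathcal P_0$ and $\eta>0$, there are $C<\infty$ and $\rho_n\to0$ such that $\Pr(\hat\sigma_J^2>\sigma_*^2+\eta)\le C/J+\rho_n$ for all $J$ and $n$.*

### 3.3 Selecting the Number of Solutions

Lemma 3.2 calls for a large $J$. Lemma 3.1 comes with no rate, so it does not allow $J$ to diverge. We therefore use a diverging $J$ only to estimate $\sigma_*^2$, and then take the first $J$ that comes close to this estimate. Given $c>1$, choose $\kappa<1-1/c$ and set
$$J_n=\lceil\log n\rceil,\qquad\hat\sigma_*^2=\hat\sigma^2_{J_n},\qquad\hat J=\min\{J:\hat\sigma_J^2\le c(1-\kappa)\hat\sigma_*^2\}.\tag{8}$$
Since $c(1-\kappa)>1$, we have $\hat J\le J_n$.

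**Theorem 3.1.** *If $P\in\mathcal P$, then $\hat\sigma_*^2\to\sigma_*^2(P)$ in probability and $\hat J=O_p(1)$.*

### 3.4 Computational Aspects

The first order conditions place $\hat m_{jJ}-m_j^\circ$ in the span of $k_{X_1},\dots,k_{X_N}$, and similarly for $\hat\theta_{jJ}$. Each problem in (6) is thus a linear system of size $N$, whose matrix does not depend on $j$. The weights solve a convex quadratic program. No rank, density or conditional expectation is estimated.

## 4 Asymptotic Normality

### 4.1 Fixed Tuning

Average the estimated score over the remaining observations:
$$\hat\psi_J\equiv\frac1{n-N}\sum_{i=N+1}^n\hat S_J(W_i).$$

**Theorem 4.1.** *Fix $J$ and $\kappa$. For every $P\in\mathcal P_0$,*
$$\sqrt{n-N}\,(\hat\psi_J-\psi)/\hat\sigma_J\xrightarrow{\mathcal L}N(0,1).$$
*For each $R<\infty$, moreover, $\sqrt n(\hat\psi_J-\psi)$ is bounded in probability uniformly over those $P\in\mathcal P_0$ for which $E[Y^2]\le R$ and both $M_0$ and $\Theta_0$ contain an element of norm at most $R$.*

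By Lemma 3.2, $n$ times the squared standard error is below $\sigma_*^2+\eta$ with high limiting probability once $\kappa$ is small and $J$ is large. How large $J$ must be depends on $P$. The rule (8) makes this choice from the data.

### 4.2 Main Result

The standard error of $\hat\psi_{\hat J}$ may remain random in the limit. To obtain a fixed normal limit as well, let
$$\hat n=\Big\lfloor\frac{n\hat\sigma_{\hat J}^2}{c\hat\sigma_*^2}\Big\rfloor,\qquad\tilde\psi=\frac1{\hat n}\sum_{i=N+1}^{N+\hat n}\hat S_{\hat J}(W_i).$$
Set $\hat n=1$ if this formula gives zero or is undefined. By (8), $\hat n\le n-N$.

**Theorem 4.2.** *(i) Let $c>1$. For every $P\in\mathcal P$,*
$$\sqrt n\{\tilde\psi-\psi(P)\}\xrightarrow{\mathcal L}N\big(0,c\,\sigma_*^2(P)\big),\tag{9}$$
*and $c\hat\sigma_*^2$ is consistent for the limiting variance. In addition,*
$$\frac{\sqrt{n-N}\,(\hat\psi_{\hat J}-\psi)}{\hat\sigma_{\hat J}}\xrightarrow{\mathcal L}N(0,1),\qquad\frac{n\,\hat\sigma_{\hat J}^2}{n-N}\le c\,\sigma_*^2(P)+o_p(1).$$

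*(ii) If $c\le1$, no estimator satisfies (9) at every $P\in\mathcal P$.*

The estimator $\hat\psi_{\hat J}$ uses the whole second subsample and is the natural one in applications. The next result shows that the gain over single pairs is unbounded.

**Proposition 4.1.** *The law in Example 2.3 belongs to $\mathcal P$ and has $\sigma_*^2\le8/L$. In contrast, $E[\theta^2(Z)(Y-m(X))^2]\ge2/5$ for all square integrable solutions $m$ of (1) and $\theta$ of (3).*

In this example, the variance in Theorem 4.2 of Santos (2011) is at least $L/(20c)$ times the variance in (9), whatever selection criterion is used. The same holds for every estimator whose influence function comes from a single pair, including an optimally weighted one.

**Remark 4.1.** Where another estimator already has variance $\sigma_*^2$, ours loses the factor $c$. Suppose one maintains assumptions under which the other estimator is asymptotically normal with a consistently estimable variance $\sigma^2$. One can compare the two estimated variances on $\lfloor\sqrt n\rfloor$ observations and apply the preferred method to the rest. The limit is then $N(0,\min\{\sigma^2,c\sigma_*^2\})$. ■

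## 5 Lower Bounds

Any variance can be improved at a single distribution. The first result shows that improvements on $\sigma_*^2$ are exceptional. It uses submodels that move the identified sets by invertible affine maps, and hence preserve the lack of identification.

**Theorem 5.1.** *Let $P\in\mathcal P$ and $\eta\in(0,1)$. There is a family $\{P_t:|t|<\delta\}\subset\mathcal P$, differentiable in quadratic mean and with $P_0=P$, such that:*

*(i) The identified sets under $P_t$ are images of those under $P$ by invertible affine maps that tend to the identity as $t\to0$.*

*(ii) If $\check\psi_n$ is any estimator such that $\sqrt n\{\check\psi_n-\psi(P_t)\}$ has a limit law $L_t$ under each $P_t$, then for almost every $t$, $L_t$ is the convolution of some probability measure with a centered normal law of variance at least $(1-\eta)\max\{\sigma_*^2(P),\sigma_*^2(P_t)\}$.*

*(iii) For every $h$, $\sqrt n\{\tilde\psi-\psi(P_{h/\sqrt n})\}$ converges in law to $N(0,c\sigma_*^2(P))$ under $P_{h/\sqrt n}$.*

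Call $\check\psi_n$ asymptotically linear at $P$ if, for some mean zero $\varphi\in L^2(P)$,
$$\sqrt n\{\check\psi_n-\psi(P)\}=n^{-1/2}\sum_{i=1}^n\varphi(W_i)+o_p(1).\tag{10}$$

**Theorem 5.2.** *Let $\mathcal P_f$ consist of the $P\in\mathcal P$ for which $T$ has finite rank. Suppose that either*

*(a) $\check\psi_n$ is asymptotically linear at every $P\in\mathcal P_f$, or*

*(b) $\sqrt n\{\check\psi_n-\psi(P)\}\xrightarrow{\mathcal L}N(0,\sigma_*^2(P))$ at every $P\in\mathcal P_f$.*

*Then there is a $P\in\mathcal P$, with both $T$ and $T^*$ injective, under which $\sqrt n\{\check\psi_n-\psi(P)\}$ is not bounded in probability.*

Thus asymptotic normality extends to all of $\mathcal P$, although a linear expansion like the one behind the theorem of Santos (2011) does not.

## 6 Conclusion

Failures of identification supply moment conditions that can sharply reduce the variance of an estimated functional. Under Assumptions 3.1 and 3.2, the resulting bound $\sigma_*^2$ can be approached within any factor at every distribution, but cannot be attained at all of them. We do not claim uniform coverage of the confidence intervals, or that the smoothness requirement is minimal. Whether the data-driven choice of $J$ can dispense with Assumption 3.2 is left open.

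## APPENDIX A - Notation and Definitions

Fix $m_0\in M_0$ and $\theta_0\in\Theta_0$, and put $\epsilon=Y-m_0(X)$. The value of $\psi$ does not depend on this choice.

| Symbol | Definition |
|---|---|
| $\Xi$ | $\sqrt N(\hat A-A)$ |
| $\zeta(m)$ | $\sqrt N(\hat b-\hat Am)$ |
| $\Phi(W)$ | $(1,\ Yl_Z,\ -l_Z\otimes k_X)\in\mathbb R\oplus\Theta\oplus(\Theta\otimes\mathcal M)$ |
| $\tau(m,\theta)$ | $(\langle\nu,m\rangle,\ \theta,\ \theta\otimes m)$, so that $S(m,\theta)=\langle\tau(m,\theta),\Phi(W)\rangle$ |
| $\hat\tau_J$ | The combination of the $\tau(\hat m_{jJ},\hat\theta_{kJ})$ with the weights of $\hat S_J$ |
| $\Sigma$, $\hat\Sigma$ | The covariance operator of $\Phi(W)$ and its analogue in the first subsample |

For $m\in M_0$, the variables $\zeta(m)$ and $\Xi$ have bounded second moments. By the central limit theorem in separable Hilbert spaces they are uniformly tight, the latter in Hilbert–Schmidt norm. The law of large numbers gives $\|\hat\Sigma-\Sigma\|=o_p(1)$, and the rate is $O_p(n^{-1/2})$ when $E[Y^4]<\infty$.

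We use two results from van der Vaart (1998). In both, $\{P_t\}$ is indexed by an open subset of $\mathbb R^d$ and is differentiable in quadratic mean with nonsingular information $I_t$. The map $t\mapsto\psi(P_t)$ has derivative $\dot\psi_t$, and $\sqrt n\{\check\psi_n-\psi(P_t)\}$ has a limit law $L_t$ under every $P_t$.

**(V1)** (Theorem 8.9.) For almost every $t$, $L_t$ is the convolution of $N(0,\dot\psi_tI_t^{-1}\dot\psi_t')$ with a probability measure.

**(V2)** (Lemma 8.10.) There is a subsequence along which, for almost every $(t,h)$, $\sqrt n\{\check\psi_n-\psi(P_{t+h/\sqrt n})\}$ converges in law to $L_t$ under $P_{t+h/\sqrt n}$.

## APPENDIX B - Proofs of Results

**Lemma B.1.** *Let $P\in\mathcal P_0$. For all $m\in M_0$, $\theta\in\Theta_0$ and $j\le J$,*
$$\|\hat m_{jJ}-m\|\le2\|m-m_j^\circ\|+\frac{\|\zeta(m)\|}{\sqrt J},\qquad\|\hat\theta_{jJ}-\theta\|\le2\|\theta-\theta_j^\circ\|+\frac{\|\Xi\|\|\theta\|}{\sqrt J}.\tag{11}$$
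*There is also a $D_n=O_p(1)$, given by a fixed polynomial in $\|m_0\|,\|\theta_0\|,\|\zeta(m_0)\|,\|\Xi\|$, such that for all $j\le J$,*
$$\begin{gathered}
\|\hat m_{jJ}\|+\|\hat\theta_{jJ}\|\le D_nJ,\qquad\|\hat\tau_J\|\le D_nJ^3,\\
\|\hat A\hat m_{jJ}-\hat b\|+\|A(\hat m_{jJ}-m_0)\|+\|A^*(\hat\theta_{jJ}-\theta_0)\|\le D_nJ^{3/2}/\sqrt N.
\end{gathered}\tag{12}$$

**Proof:** Comparing the criterion (6) at $\hat m=\hat m_{jJ}$ and at $m$ gives
$$N\|\hat A\hat m-\hat b\|^2+J\|\hat m-m_j^\circ\|^2\le\|\zeta(m)\|^2+J\|m-m_j^\circ\|^2.$$
This yields the first inequality in (11). The bounds on $\hat m$ in (12) follow by taking $m=m_0$ and using $\|m_j^\circ\|\le J$ and
$$\sqrt NA(\hat m-m_0)=\sqrt N(\hat A\hat m-\hat b)+\zeta(m_0)-\Xi(\hat m-m_0).$$
The argument for $\hat\theta_{jJ}$ is the same, with $\sqrt N(\tilde\nu-\hat A^*\theta)=-\Xi^*\theta$ in place of $\zeta(m)$. The bound on $\hat\tau_J$ follows from $\sum|w_{jk}|\le J$. ■

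**Proof of Lemma 3.1:** By (1) and (3), for all $m\in\mathcal M$ and $\theta\in\Theta$,
$$E[S(m,\theta)]-\psi=-\langle A^*(\theta-\theta_0),\Pi(m-m_0)\rangle,\tag{13}$$
where $\Pi$ is the orthogonal projection of $\mathcal M$ onto $\mathcal N(A)^\perp$. In view of (7) and (12), it suffices to show that $\|\Pi x\|=o_p(1)$ for $x=\hat m_{jJ}-m_0$.

Let $y=\sqrt N(\hat b-\hat A\hat m_{jJ})$. This definition and the first order condition $\sqrt N\hat A^*y=J(\hat m_{jJ}-m_j^\circ)$ give
$$y+\sqrt NAx=\alpha\equiv\zeta(m_0)-\Xi x,\qquad Jx-\sqrt NA^*y=\beta\equiv\Xi^*y+J(m_j^\circ-m_0).$$
Eliminating $y$,
$$\Pi x=\Pi(J+NA^*A)^{-1}\beta+\sqrt N(J+NA^*A)^{-1}A^*\alpha.$$

The operators applied to $\beta$ and $\alpha$ are deterministic and vanish on $\mathcal N(A)$ and $\mathcal N(A^*)$, respectively. At a singular value $\lambda>0$ of the compact operator $A$, they act with factors $1/(J+N\lambda^2)$ and $\sqrt N\lambda/(J+N\lambda^2)$. These factors are at most one and tend to zero. Hence both operators tend to zero pointwise, and uniformly on compact sets.

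It remains to check that $\alpha$ and $\beta$ are uniformly tight. By (12), $\|x\|$ and $\|y\|$ are $O_p(1)$. If $\mathcal K$ is a compact set of compact operators, then $\{Kx:K\in\mathcal K,\|x\|\le R\}$ is totally bounded. Tightness of $\Xi$ therefore implies tightness of $\Xi x$ and $\Xi^*y$. Since $\zeta(m_0)$ is tight, the lemma follows. ■

**Proof of Lemma 3.2:** Choose a combination in (5), with solutions $m^{(i)},\theta^{(i)}$ and weights $w$, whose variance is below $\sigma_*^2+\eta/2$. By continuity of $\tau(\cdot,\cdot)$, there are $\delta,R>0$ such that moving each solution by at most $\delta$ leaves a coefficient vector $\tau$ with $\|\tau\|\le R$ and $\langle\tau,\Sigma\tau\rangle\le\sigma_*^2+3\eta/4$.

For each solution choose a center within $\delta/4$ of it. Let $J_0$ exceed $\sum|w_{jk}|$ and the indices of all these centers. For $J\ge J_0$, (11) and Markov's inequality show that all the corresponding estimators lie within $\delta$ of their solutions, except with probability at most $C/J$. Combining them with the weights $w$ is feasible in (7), after adding the weights of any repeated indices. Outside the exceptional event, therefore,
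$$\hat\sigma_J^2\le\sigma_*^2+3\eta/4+R^2\|\hat\Sigma-\Sigma\|.$$
Take $\rho_n=\Pr(R^2\|\hat\Sigma-\Sigma\|>\eta/4)$, and enlarge $C$ to cover $J<J_0$. ■

We next describe perturbations of $P\in\mathcal P$ that carry the identified sets along. For bounded $s(W)$, define
$$T_sm=E[m(X)s(W)|Z],\qquad r_s=E[Ys(W)|Z],$$
and put $r=E[Y|Z]=Tm_0$. We use two spaces of finite rank operators:

- $\mathcal U$ is spanned by the maps $f\mapsto\bar u\,E[\vartheta(Z)f(Z)]$ on $L^2(P_Z)$, with $\bar u$ bounded and $\vartheta\in\Theta$.
- $\mathcal V$ is spanned by the maps $m\mapsto\bar g\,E[\bar v(X)m(X)]$ on $L^2(P_X)$, with $\bar v$ bounded, $\bar g\in\mathcal M$ and $\langle\nu,\bar g\rangle=0$.

If $U\in\mathcal U$ and $V\in\mathcal V$, then $U^*$ acts boundedly on $\Theta$, $V$ acts boundedly on $\mathcal M$, and $\langle\nu,Vm\rangle=0$ for all $m$. Let $\mathcal S$ be the linear space of bounded $s$ such that
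$$T_s=(\gamma+U)T+TV,\qquad r_s=(\gamma+U)r+Tg\tag{14}$$
for some $\gamma\in\mathbb R$, $U\in\mathcal U$, $V\in\mathcal V$ and $g\in\mathcal M$. It contains the constants.

If $s\in\mathcal S$ has mean zero, then $E[S(m,\theta)s]=E[\theta\,(r_s-T_sm)]$. Substituting (14) gives, for all $m\in\mathcal M$ and $\theta\in\Theta$,
$$E[S(m,\theta)s]=\langle\nu,g\rangle-\langle(\gamma+U^*)\theta,A(m-m_0)\rangle+\langle A^*(\theta-\theta_0),g-Vm\rangle.\tag{15}$$

**Lemma B.2.** *Let $P\in\mathcal P$. There is a bounded $\chi(W)$ with $E[\chi|X,Z]=0$ and $E[Y\chi|Z]=1$. For any bounded $K(x,z)$ and $\rho(z)$, there is a bounded $s$ with $T_sm=\int K(x,\cdot)m(x)\,dP_X(x)$ and $r_s=\rho$. In particular, every choice of $(\gamma,U,V,g)$ occurs in (14).*

**Proof:** Let $Y_B=Y1\{|Y|\le B\}$ and $\chi_0=Y_B-E[Y_B|X,Z]$. By Cauchy–Schwarz,
$$E[Y\chi_0|Z]\ge\omega(Z)-\{E[Y^2|Z]\,E[Y^4|Z]\}^{1/2}/B.$$
This is bounded away from zero for large $B$. Take $\chi=\chi_0/E[Y\chi_0|Z]$ and
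$$s=K/p+\chi\{\rho(Z)-E[YK/p\,|Z]\}.$$
The last claim holds because the right sides of (14) are an integral operator with bounded kernel and a bounded function. ■

**Proof of Proposition 3.1:** Let $\varphi_0=\theta_0(Z)\epsilon$. For $v\in\mathcal N(T)$ and $u\in\mathcal N(T^*)$,
$$S(m_0+v,\theta_0+u)-\psi=\varphi_0+u\epsilon-\theta_0v-uv.\tag{16}$$
Hence $\sigma_*$ is the $L^2(P)$ distance from $\varphi_0$ to the closed linear span $\mathcal C$ of the functions $u\epsilon$, $\theta_0v$ and $uv$, where $u\in\Theta\cap\mathcal N(T^*)$ and $v\in\mathcal M\cap\mathcal N(T)$.

Since $E[\epsilon^2|Z]$, $\theta_0$ and $p$ are bounded, these functions depend continuously on $(u,v)$ in $L^2$. By Assumption 3.2(iii), $\mathcal C$ contains them for all $u\in\mathcal N(T^*)$ and $v\in\mathcal N(T)$. The upper bound now follows from (16).

In any combination in (5), the coefficient of $Y$ is some $\bar\theta\in\Theta_0$. The variance is therefore at least $E[\bar\theta^2\omega]$. Positivity follows because $E[\bar\theta^2]\ge\|A^*\bar\theta\|^2=\|\tilde\nu\|^2$. ■

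**Lemma B.3.** *Let $P\in\mathcal P$ and $\eta\in(0,1)$. There is a mean zero $s\in\mathcal S$ such that, with $g$ as in (14), $\langle\nu,g\rangle^2/E[s^2]>(1-\eta)\sigma_*^2$.*

**Proof:** We first show that $\mathcal S^\perp\subseteq\mathcal C$. Let $\varphi\in L^2(P)$ be orthogonal to $\mathcal S$, and put $u=E[\varphi\chi|Z]$.

For bounded $f(W)$, let $f_0=f-E[f|X,Z]$. The function $s=f_0-\chi E[Yf_0|Z]$ has $T_s=0$ and $r_s=0$, so it lies in $\mathcal S$. Thus $E[(\varphi-uY)f_0]=0$ for all bounded $f$, which means that $\varphi-uY$ is a function of $(X,Z)$. We may therefore write
$$\varphi=u(Z)\epsilon+H(X,Z),\qquad H\in L^2(P_X\otimes P_Z).$$
If $s$ satisfies (14) and $K$ is the kernel of $T_s$, then
$$0=E[\varphi s]=E[u\,T(g-Vm_0)]+\iint HK\,dP_X\,dP_Z.$$

Taking $\gamma,U,V$ equal to zero and varying $g$ gives $T^*u=0$, so the first term always vanishes. Varying $U$ shows that $H$ is orthogonal to every $(T^*\vartheta)(x)\bar u(z)$. Varying $V$ shows that it is orthogonal to every $\bar v(x)f(z)$ with $f$ in
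$$F=\{T\bar g:\bar g\in\mathcal M,\ \langle\nu,\bar g\rangle=0\}.$$
Consequently $H$ belongs to the Hilbert tensor product $\mathcal N(T)\otimes F^\perp$.

If $f\in F^\perp$, the functional $m\mapsto E[f(Z)m(X)]$ on $\mathcal M$ vanishes on the kernel of $\langle\nu,\cdot\rangle$. It therefore equals $\lambda\langle\nu,\cdot\rangle$ for some $\lambda$, and $f-\lambda\theta_0\in\mathcal N(T^*)$. So $H$ lies in the closed span of the products $\theta_0v$ and $u'v$, with $v\in\mathcal N(T)$ and $u'\in\mathcal N(T^*)$. This proves $\varphi\in\mathcal C$.

Now let $\varphi_*$ be the residual from projecting $\varphi_0$ on $\mathcal C$. It has mean zero and lies in $\mathcal C^\perp$, hence in the closure of $\mathcal S$. Since $\mathcal S$ contains the constants, there are mean zero $s_i\in\mathcal S$ converging to $\varphi_*$. By (15),
$$\langle\nu,g_i\rangle=E[\varphi_0s_i]\to E[\varphi_0\varphi_*]=\sigma_*^2.$$
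Also $E[s_i^2]\to\sigma_*^2>0$, and the lemma follows. ■

**Proof of Theorem 3.1:** Lemma 3.2 with $J=J_n$ gives $\hat\sigma_*^2\le\sigma_*^2+o_p(1)$.

For the reverse inequality, take $s$ from Lemma B.3. By (7), (12) and (15),
$$E[\hat S_{J_n}s]=\langle\nu,g\rangle+O_p(J_n^{7/2}/\sqrt n).$$
Cauchy–Schwarz then gives $\operatorname{Var}(\hat S_{J_n})\ge(1-\eta)\sigma_*^2-o_p(1)$. In addition,
$$|\hat\sigma_*^2-\operatorname{Var}(\hat S_{J_n})|\le\|\hat\Sigma-\Sigma\|\,\|\hat\tau_{J_n}\|^2=O_p(J_n^6/\sqrt n).$$
Since $\eta$ is arbitrary, $\hat\sigma_*^2$ is consistent.

Finally, choose $\eta>0$ with $\sigma_*^2+2\eta<c(1-\kappa)\sigma_*^2$. For each fixed $J$, Lemma 3.2 yields
$$\Pr(\hat J>J)\le\Pr(\hat\sigma_J^2>\sigma_*^2+\eta)+o(1)\le C/J+o(1).\quad■$$

**Lemma B.4.** *Let $P\in\mathcal P_0$. Let $J'$ and $n'\le n-N$ be positive integers determined by the first subsample, with $J'=O_p(1)$ and $n'\to\infty$ in probability. Then*
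$$\frac1{\hat\sigma_{J'}\sqrt{n'}}\sum_{i=N+1}^{N+n'}\{\hat S_{J'}(W_i)-\psi\}\xrightarrow{\mathcal L}N(0,1).$$

**Proof:** First fix $J$. By (12), $\|\hat\tau_J\|=O_p(1)$, so $\hat\sigma_J^2-\operatorname{Var}(\hat S_J)=o_p(1)$.

Let $\bar\theta$ be the coefficient of $Y$ in $\hat S_J$. Then $\|\bar\theta\|=O_p(1)$, $A^*\bar\theta\to\tilde\nu$ in probability, and $\operatorname{Var}(\hat S_J)\ge E[\bar\theta^2\omega]$. For every $\delta>0$,
$$\|\tilde\nu\|-o_p(1)\le E|\bar\theta(Z)|\le\|\bar\theta\|\,P(\omega(Z)<\delta)+\{\operatorname{Var}(\hat S_J)/\delta\}^{1/2}.$$
Taking $\delta$ small and using Assumption 3.1(iii) shows that $1/\operatorname{Var}(\hat S_J)=O_p(1)$. These conclusions and Lemma 3.1 extend to $J'$ because $J'=O_p(1)$.

The functions $\langle\tau,\Phi(W)\rangle$ with $\|\tau\|\le R$ have a common square integrable envelope. Lindeberg's condition therefore holds along every sequence of them with variances at least $1/R$, so the normal approximation is uniform over that class. Apply it conditionally on the first subsample. Then use Lemma 3.1 to replace $E[\hat S_{J'}]$ by $\psi$, and replace $\operatorname{Var}(\hat S_{J'})$ by $\hat\sigma_{J'}^2$. ■

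**Proof of Theorem 4.1:** The limit is Lemma B.4. Over the stated class, $E\|\Phi(W)\|^2$ is bounded and $D_n$ is uniformly bounded in probability. By (12) and (13), so are $\sqrt n\,|E[\hat S_J]-\psi|$ and $\operatorname{Var}(\hat S_J)$. Chebyshev's inequality, conditionally on the first subsample, gives the second claim. ■

**Proof of Theorem 4.2:** Theorem 3.1 and Lemma B.4 with $n'=n-N$ give the limit for $\hat\psi_{\hat J}$. The bound on its standard error follows from (8).

The proof of Lemma B.4 shows that $1/\hat\sigma_{\hat J}^2=O_p(1)$. Hence $\hat n\to\infty$ and $n\hat\sigma_{\hat J}^2/\hat n\to c\sigma_*^2$ in probability. Lemma B.4 with $n'=\hat n$ now gives (9).

For part (ii), apply Theorem 5.1(ii) with $1-\eta>c$ when $c<1$, and Theorem 5.2 when $c=1$. Their proofs do not use part (ii), and the latter shows that $\mathcal P$ is nonempty. ■

**Proof of Proposition 4.1:** Both null spaces equal $\{1,\sin(2\pi\cdot)\}^\perp$. Because $\Theta$ is dense, it contains a function with the same inner products with $1$ and $\sin(2\pi\cdot)$ as $4\sin(2\pi\cdot)$, so $\Theta_0\neq\emptyset$. With Remark 3.1, this gives $P\in\mathcal P$.

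The function $4\sin(2\pi z)G(x,z)$ is a finite sum of products of sines and cosines with frequency at least two in each variable. It therefore lies in $\mathcal C$. Subtracting it from $4\sin(2\pi Z)Y\in\varphi_0+\mathcal C$ gives $\sigma_*^2\le8/L$.

Now let $m$ and $\theta$ be square integrable solutions, and write $G_z=G(\cdot,z)$. Since the density is at least $1/2$,
$$E[\theta^2(Y-m)^2]\ge\int\theta^2(z)\,d(z)\,dz,\qquad d(z)=\tfrac12\|G_z-m\|_{L^2}^2+1/L.$$
We have $\|G_z\|_{L^2}=1$ and $\int\langle G_z,G_{z'}\rangle_{L^2}^2\,dz'=1/(2L)$. Any two points of $\{z:\|G_z-m\|_{L^2}<1/2\}$ satisfy $\langle G_z,G_{z'}\rangle_{L^2}>1/2$, so this set has measure at most $2/L$. It follows that $\int1/d\le2+8$.

Equation (3) forces $\int\theta(z)\sin(2\pi z)\,dz=2$, so $\int|\theta|\ge2$. By Cauchy–Schwarz, $\int\theta^2d\ge4/10$. ■

**Proof of Theorem 5.1:** Take $s$ and $(\gamma,U,V,g)$ from Lemma B.3. By Lemma B.2 there is a bounded $s'$ with $T_{s'}=(\gamma+U)TV$ and $r_{s'}=(\gamma+U)Tg$. Define
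$$q_t=1+ts+t^2s',\qquad dP_t=q_t\,dP/E[q_t],\qquad U_t=I+t(\gamma+U),\qquad V_t=I+tV.$$
For small $|t|$, $dP_t/dP\in[1/2,2]$, $V_t$ is invertible on $\mathcal M$ and $L^2(P_X)$, and $U_t^*$ is invertible on $\Theta$ and $L^2(P_Z)$. By construction,
$$T_{q_t}=U_tTV_t,\qquad r_{q_t}=U_tT(m_0+tg).$$

Under $P_t$, equation (1) reads $T_{q_t}m=r_{q_t}$, and (3) reads $E[\theta\,T_{q_t}m]=E[q_t]\langle\nu,m\rangle$. Since $\langle\nu,V_tm\rangle=\langle\nu,m\rangle$, we obtain
$$M_0(P_t)=V_t^{-1}(M_0+tg),\qquad\Theta_0(P_t)=E[q_t](U_t^*)^{-1}\Theta_0,\qquad\psi(P_t)=\psi(P)+t\langle\nu,g\rangle.$$
This proves (i). The null spaces become $V_t^{-1}\mathcal N(T)$ and $(U_t^*)^{-1}\mathcal N(T^*)$, so Assumption 3.2(iii) persists. The other conditions persist because $dP_t/dP\in[1/2,2]$. Hence $P_t\in\mathcal P$.

Transporting any finite combination in (5) by these maps changes its variance continuously. Therefore $\limsup_{t\to0}\sigma_*^2(P_t)\le\sigma_*^2(P)$. The family is differentiable in quadratic mean, with continuous information $I_t$ and $I_0=E[s^2]$. By Lemma B.3, for all small $|t|$,
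$$\langle\nu,g\rangle^2/I_t\ge(1-\eta)\max\{\sigma_*^2(P),\sigma_*^2(P_t)\}.$$
Part (ii) follows from (V1).

For (iii), let $t=h/\sqrt n$. By contiguity, all $o_p$ and $O_p$ statements about the first subsample remain valid under $P_t$. Lemma 3.1, (12) and (15) give
$$E_{P_t}[\hat S_{\hat J}]=E[\hat S_{\hat J}]+tE[\hat S_{\hat J}s]+O_p(t^2)=\psi(P_t)+o_p(n^{-1/2}).$$
Since $dP_t/dP\to1$ uniformly, the conditional variance changes by $o_p(1)$ and Lindeberg's condition still holds. The proof of (9) thus applies with centering $\psi(P_t)$. ■

**Proof of Theorem 5.2:**

*Step 1: Finite designs.* Let $\mu_X$ be the probability measure proportional to $|\nu(x)|\,dx$, and let $\mu_Z$ be Lebesgue measure. Write $\nu\,dx=\bar\nu\,d\mu_X$. Choose nested partitions of the two cubes, indexed by $k\ge0$, such that:

- at level zero they have equally many cells, all of positive measure, and $\bar\nu$ is almost everywhere constant on each cell;
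- each cell splits into two cells of equal measure at the next level;
- the step functions of all levels are dense in $L^2(\mu_X)$ and $L^2(\mu_Z)$.

Such partitions exist because a nonatomic Borel probability measure on a cube is isomorphic, modulo null sets, to Lebesgue measure on an interval.

In either variable, let $\Pi_k$ be the $L^2$ projection onto level $k$ step functions. By density, $\Pi_k$ has a linear right inverse $\Lambda_k$ with values in $\mathcal M$ or $\Theta$.

Let $Y\in\{-1,1\}$. Consider densities $\pi=a(x,z)+y\,q(x,z)$ with respect to the product of the uniform law, $\mu_X$ and $\mu_Z$. Put
$$Bm=\int a(x,\cdot)m(x)\,d\mu_X(x),\qquad\rho=\int q(x,\cdot)\,d\mu_X(x).$$
Equations (1) and (3) become $Bm=\rho$ and $B^*\theta=\bar\nu$. If $1/2\le\pi\le3/2$, then Assumptions 3.1(i), 3.1(iii) and 3.2(i)–(ii) hold, and $B,B^*$ have the same null spaces as $T,T^*$.

Let $\mathcal D_k$ consist of the laws for which $1/2<\pi<3/2$, the functions $a$ and $q$ are constant on level $k$ rectangles, and $B$ is invertible between the level $k$ step functions. This is a nonempty open subset of a multinomial model.

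Each such law has unique step function solutions $\bar m,\bar\theta$. Its solutions in $\mathcal M$ and $\Theta$ are the functions with $\Pi_km=\bar m$ and $\Pi_k\theta=\bar\theta$. The continuous projection $I-\Lambda_k\Pi_k$ onto the null space preserves $\mathcal M$ or $\Theta$, which verifies Assumption 3.2(iii). Hence $\mathcal D_k\subset\mathcal P_f$.

*Step 2: Linear points are dense.* Call $P$ linear if (10) holds along some subsequence. Under (a), every $P\in\mathcal D_k$ is linear. We show that under (b) almost every $P\in\mathcal D_k$ is.

On $\mathcal D_k$, $\psi$ is a smooth function of the cell probabilities. If $P'\in\mathcal D_k$ has dual step solution $\bar\theta'$, then
$$\psi(P')-\psi(P)=(E_{P'}-E_P)[\bar\theta'(Z)(Y-\bar m(X))].$$
The multinomial information bound is therefore $\dot\psi I^{-1}\dot\psi'=E[\bar\theta^2(Y-\bar m)^2]$. By Proposition 3.1 it is at least $\sigma_*^2(P)$.

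For almost every $P$, the conclusion of (V2) holds for almost every $h$. Fix such a $P$. Pass to a further subsequence along which $\sqrt n(\check\psi_n-\psi)$ and the normalized score converge jointly to $(\xi,\Delta)$, with $\xi\sim N(0,\sigma_*^2)$ and $\Delta\sim N(0,I)$. Le Cam's third lemma gives
$$E\big[\xi\exp(h'\Delta-h'Ih/2)\big]=\dot\psi h$$
for almost every $h$, and by continuity for every $h$. Differentiating at zero yields $E[\xi\Delta']=\dot\psi$. Hence
$$E[(\xi-\dot\psi I^{-1}\Delta)^2]=\sigma_*^2-\dot\psi I^{-1}\dot\psi'\le0,$$
and $P$ is linear.

*Step 3: One refinement.* Let $P\in\mathcal D_k$ be linear with influence function $\varphi$. Let $m\in M_0(P)$, $\theta\in\Theta_0(P)$ and $\delta>0$. We claim there are $n\ge k$ and a linear $P'\in\mathcal D_{k+1}$, with solutions $m'\in\mathcal M$ and $\theta'\in\Theta$, such that
$$\|\pi'-\pi\|_\infty+\|m'-m\|+\|\theta'-\theta\|<\delta,\qquad{\Pr}_{P'}\big(\sqrt n\,|\check\psi_n-\psi(P')|>k\big)>\tfrac12.\tag{17}$$

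Let $e_i(x)$ and $f_i(z)$ be the orthonormal Haar functions that split the level $k$ cells. Put $\theta^\sharp=\bar\theta/\int\bar\theta^2\,d\mu_Z$, which is well defined since $\bar\nu\ne0$. For vectors $\alpha,\beta$, define
$$K_\beta(x,z)=\sum_ie_i(x)\{f_i(z)-\beta_i\theta^\sharp(z)\},\qquad s_{\alpha\beta}=\frac{K_\beta(x,z)+y\sum_i\alpha_if_i(z)}{\pi}.$$
The function $s_{\alpha\beta}$ is bounded and has mean zero. The map $(\alpha,\beta)\mapsto E[\varphi s_{\alpha\beta}]$ is affine, whereas $\alpha'\beta$ is affine on no open set.

Take $\alpha_i=\int me_i\,d\mu_X$ and $\beta_i=\int\theta f_i\,d\mu_Z$. Adding multiples of $\Lambda_{k+1}e_i$ to $m$ and of $\Lambda_{k+1}f_i$ to $\theta$ keeps them solutions and moves $(\alpha,\beta)$ freely. After an arbitrarily small change we may thus assume
$$D\equiv E[\varphi s_{\alpha\beta}]-\alpha'\beta\ne0.$$

Let $dQ_t=(1+ts_{\alpha\beta})\,dP$. Its operator is $B_t=B+tK_\beta$, where $K_\beta$ also denotes the integral operator, and $\rho_t=\rho+t\sum_i\alpha_if_i$. The operator $B_t$ agrees with $B$ on level $k$ step functions and sends $e_i$ to $t(f_i-\beta_i\theta^\sharp)$. Hence $Q_t\in\mathcal D_{k+1}$ for small $t\ne0$.

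Since $\int\theta\theta^\sharp\,d\mu_Z=1$, we have $K_\beta^*\theta=0$, so $\theta\in\Theta_0(Q_t)$. Let $g=\Lambda_{k+1}B^{-1}\theta^\sharp$, with the inverse taken among level $k$ step functions. Then $Bg=\theta^\sharp$, $K_\beta g=0$ and $\langle\nu,g\rangle=1$. Because $K_\beta m=\sum_i\alpha_if_i-(\alpha'\beta)\theta^\sharp$, it follows that
$$B_t\{m+t(\alpha'\beta)g\}=\rho_t,\qquad\psi(Q_t)=\psi(P)+t\,\alpha'\beta.$$

By Le Cam's third lemma, along the subsequence on which (10) holds,
$$\sqrt n\{\check\psi_n-\psi(Q_{h/\sqrt n})\}\xrightarrow{\mathcal L}N(hD,E[\varphi^2])\quad\text{under }Q_{h/\sqrt n}.$$
Taking $h$ large and then $n$ large gives (17) for $Q_{h/\sqrt n}$.

For this $n$, the strict inequalities in (17) survive small changes in the density and the solutions. By Step 2 we may replace $Q_{h/\sqrt n}$ by an arbitrarily close linear $P'\in\mathcal D_{k+1}$. The step solutions change continuously, and $\Lambda_{k+1}$ lifts these changes to $\mathcal M$ and $\Theta$. This proves the claim.

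*Step 4: The limit.* Start from a linear law in $\mathcal D_0$ and apply Step 3 repeatedly. This produces $P_k\in\mathcal D_k$, solutions $(m_k,\theta_k)$, and sample sizes $n_k\ge k$.

Once $P_k$ is chosen, let $\lambda_k>0$ be the smallest singular value of its operator $B_k$ on level $k$ step functions. Choose $0<R_k\le2^{-k}\lambda_k$ so small that the probability inequality from the preceding step survives any change of at most $R_k$ in $(\pi_k,m_k)$. In the next step use $\delta_k=\min_{i\le k}2^{i-k-1}R_i$. Then $\sum_{i\ge k}\delta_i\le R_k$.

The densities converge uniformly to some $\pi_\infty\in[1/2,3/2]$. The solutions converge in $\mathcal M$ and $\Theta$ to solutions for the limit law $P_\infty$. If $B_\infty v=0$, then in $L^2$ norms
$$\lambda_k\|\Pi_kv\|\le\|(B_k-B_\infty)v\|\le2^{-k}\lambda_k\|v\|$$
for every $k$, so $v=0$. The same argument applies to $B_\infty^*$. Hence $P_\infty\in\mathcal P$ and both of its operators are injective. Finally, the choice of the $R_k$ ensures that
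$${\Pr}_{P_\infty}\big(\sqrt{n_k}\,|\check\psi_{n_k}-\psi(P_\infty)|>k\big)>\tfrac12\quad\text{for every }k.\quad■$$
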